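# Sensitivity of Solutions of Under-Determined Systems of Equations: Exponential Lower Bound and Randomized Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a map between Euclidean spaces vanish at the origin. Let its derivative be $L$-Lipschitz and surjective, with least singular value at least $\mu$, in a ball of radius $\rho$. Damped Newton method then finds a well-conditioned solution for every right-hand side of norm at most $\mu\rho/4$. We show that these solutions cannot in general be chosen stably. For large $\kappa=L\rho/\mu$ we construct three equations in $O(\kappa^8)$ unknowns for which every rule selecting solutions in the ball has Lipschitz constant at least $e^{c\kappa}/\mu$, even if a residual of $\mu\rho/32$ is allowed. The exponent has the right order, since damped Newton method never exceeds $52e^{\kappa}/\mu$. We then propose a randomized Newton method with the same order of iteration count. For $m$ equations its Lipschitz constant in the mean is $O(m\log(2+\kappa))/\mu$. For three equations no method can guarantee less than $c\sqrt{\log\kappa}/\mu$ in the mean.

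## 1 Introduction

We study how a solution of the equation

$$g(x)=y \tag{1}$$

can be chosen as a function of its right-hand side. Here $g:B_\rho\to\mathbb R^m$ is defined on the operational ball $B_\rho=\{x\in\mathbb R^n:\|x\|\le\rho\}$, with $m\le n$ and $g(0)=0$. Vector norms are Euclidean and matrix norms are spectral. The assumptions are

$$\|g'(x)-g'(x')\|\le L\|x-x'\|,\qquad \forall x,x'\in B_\rho, \tag{2}$$

$$\|g'(x)^Th\|\ge\mu\|h\|,\qquad \forall h\in\mathbb R^m,\ \forall x\in B_\rho. \tag{3}$$

Up to scaling of $x$ and $y$, the positive constants $L,\mu,\rho$ reduce to one number,

$$\kappa=L\rho/\mu .$$

### 1.1 Solvability and Damped Newton Method

Solvability of (1) under condition (3) goes back to [Graves, 1950], and Newton method with the pseudo-inverse to [Ben-Israel, 1966]. The step-size rule of [Polyak & Tremba, 2017] gives the method

$$v_k=g(x_k)-y,\qquad x_{k+1}=x_k-\min\Big\{1,\frac{\mu^2}{L\|v_k\|}\Big\}\,g'(x_k)^\dagger v_k . \tag{4}$$

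We use their convergence theorem in the following form; see also [Polyak & Tremba, 2020].

**Proposition 1.** *Let (2) and (3) hold with $L=\mu=1$, and let $\|x_0\|+2\|v_0\|\le\rho$. Then method (4) stays in $B_\rho$, converges to a solution of (1), and*

$$\|x_{k+1}-x_k\|\le\min\{1,\|v_k\|\}\le2(\|v_k\|-\|v_{k+1}\|). \tag{5}$$

*If $\|v_k\|\le1$, then $\|v_{k+1}\|\le\|v_k\|^2/2$.*

Indeed, put $\sigma=\min\{1,\|v_k\|\}$. The step has length at most $\sigma$, and Taylor's formula gives $\|v_{k+1}\|\le\|v_k\|-\sigma+\sigma^2/2$. Hence $\|x_k\|+2\|v_k\|$ does not increase.

### 1.2 Sensitivity of a Solution Map

Polyak and Tremba motivate their theorem by equations whose right-hand side varies. For such equations one also wants close right-hand sides to receive close solutions. Fix the ball

$$Y=\{y:\|y\|\le\mu\rho/4\},$$

which lies well inside the convergence domain of (4). A *solution map* is any $X:Y\to B_\rho$ with $g(X(y))=y$. Its *sensitivity* is the scale-free Lipschitz constant

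$$\Lambda(X)=\mu\sup_{y\ne y'}\frac{\|X(y)-X(y')\|}{\|y-y'\|}.$$

For a random solution map we put

$$\Lambda_q(X)=\mu\sup_{y\ne y'}\frac{(\mathbf E\|X(y)-X(y')\|^q)^{1/q}}{\|y-y'\|},\qquad q\ge1.$$

In the two extreme cases there is a solution map with $\Lambda\le1$, whatever $L$ is. For $m=n$ it is a branch of the inverse [John, 1968]. For $m=1$ it is the trajectory of $\dot x=\nabla g/\|\nabla g\|^2$.

In the general case every interior solution has a local right inverse whose derivative there has norm at most $1/\mu$. This is the basis of condition numbers for under-determined problems [Dewaele & Vannieuwenhoven, 2023]. Selection theorems give continuous right inverses with an estimate relative to one base point, locally [Dontchev, 2004] and on balls [Arutyunov & Zhukovskiy, 2022]. In robotics it is known that pseudo-inverse tracking of a closed path need not return to its starting point [Klein & Huang, 1983], [Shamir & Yomdin, 1988]. That is a property of one particular method. Recent lower bounds for Gauss-Newton methods [Yudin & Gasnikov, 2026] concern the number of iterations. To our knowledge, the best possible sensitivity under (2) and (3) has not been determined.

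In Section 2 we prove that its worst-case value is $e^{\Theta(\kappa)}$ for every fixed $m\ge3$, when $n$ is allowed to grow. In Section 3 we show that randomization reduces $\Lambda_1$ to logarithmic size. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 2 Exponential Sensitivity

**Theorem 1.** *Let (2) and (3) hold, and let $X(y)$ be the limit of method (4) started at $x_0=0$. Then $\Lambda(X)\le52\,e^{\kappa}$.*

**Theorem 2.** *Let $L,\mu,\rho$ be given, with $\kappa$ larger than an absolute constant. There are $n\le C\kappa^8$ and a map $g:B_\rho\to\mathbb R^3$ satisfying (2), (3) and $g(0)=0$, with the following property. On a circle of radius $\mu\rho/4$ about the origin there are $N\ge e^{c\kappa}$ equally spaced points $y_0,\dots,y_N=y_0$ such that any points $x_0,\dots,x_N=x_0$ of $B_\rho$ with*

$$\|g(x_i)-y_i\|\le\mu\rho/32 \tag{6}$$

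*satisfy*

$$\max_i\|x_{i+1}-x_i\|\ge c\rho/\sqrt\kappa . \tag{7}$$

**Corollary 1.** *For this map $g$, every solution map has $\Lambda\ge e^{c\kappa}$, and every random solution map has*

$$\Lambda_q\ge c\,\kappa^{-1/2}e^{c(1-1/q)\kappa}.$$

*Both bounds also hold for maps $X:Y\to B_\rho$ that solve (1) only with accuracy (6).*

Indeed, $\|y_{i+1}-y_i\|\le\pi\mu\rho/(2N)$, so (7) gives $\Lambda\ge cN/\sqrt\kappa$. For a random map, summing over $i$ gives $(c\rho/\sqrt\kappa)^q\le N(\pi\rho\Lambda_q/(2N))^q$.

Thus method (4) has the best worst-case sensitivity, up to the constant in the exponent. The lower bound applies regardless of the cost of computing $X$, so it also covers the minimum-norm solution and any approximation of the inverse with accuracy (6) and values in $B_\rho$. For example, by (7) and Bernstein's inequality, a polynomial approximation of this kind must have degree at least $e^{c\kappa}$. Appending equations $\mu x_j=y_j$ in new variables extends the result to every $m>3$.

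### 2.1 Proof of Theorem 1

Scale to $L=\mu=1$. Let $\Pi$ be the projection onto the unit ball of $\mathbb R^m$. Both $\Pi$ and $I-\Pi$ are non-expansive. A step of (4) is $x^+=x-z$ with $z=g'(x)^\dagger\Pi(v)$, and

$$v^+=v-\Pi(v)+\int_0^1[g'(x)-g'(x-tz)]z\,dt. \tag{8}$$

For matrices $A,B$ of full row rank,

$$A^\dagger-B^\dagger=-A^\dagger(A-B)B^\dagger+(I-A^\dagger A)(A-B)^T(BB^T)^{-1}.$$

Hence $g'(\cdot)^\dagger$ is 2-Lipschitz.

Compare two runs from a common point, with right-hand sides $y$ and $y'$. At a given step put $a=\|x-x'\|$, $b=\|v-v'\|$ and $\sigma=\max\{\|\Pi(v)\|,\|\Pi(v')\|\}$. Then

$$\|z-z'\|\le2\sigma a+b,$$

and the integrals in (8) differ by at most $2\sigma a+\sigma\|z-z'\|$. The terms $v-\Pi(v)$ differ by at most $\sigma b$, since both vanish unless $\sigma=1$. Therefore

$$a^++b^+\le(1+6\sigma)(a+b).$$

Suppose both residuals are at most 1 after $k_0$ steps. The subsequent values of $\sigma$ are at most $1,\frac12,\frac18,\frac1{128},\dots$, and the corresponding factors have product less than 52. So the limits satisfy

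$$\|x_*-x_*'\|\le52\cdot7^{k_0}\|y-y'\|. \tag{9}$$

For $y,y'\in Y$ and $x_0=0$, inequality (5) allows $k_0\le\kappa/2$. Since $\sqrt7<e$, the theorem follows. ∎

### 2.2 Hyperbolic Plane in Hilbert Space

Sections 2.2–2.5 prove Theorem 2. The idea is that a horocycle in the hyperbolic plane stretches exponentially when its points move at unit speed. We build an equation whose solutions lie near an embedded horocycle, and one turn of $y$ around a circle shifts this horocycle along itself by an exponentially long distance. The main difficulty is to secure (2) and (3) on a whole Euclidean ball.

Let $\mathbb H$ be the plane of points $p=(\tau,b)$ with the metric $e^{2b}d\tau^2+db^2$. Its distance is given by

$$\cosh d(p,p')=\cosh(b-b')+\tfrac12e^{b+b'}(\tau-\tau')^2. \tag{10}$$

Put $\psi(t)=\log\cosh t$. The following embedding is known [Faraut & Harzallah, 1974]; we include the short proof.

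**Lemma 1.** *There is a smooth map $\phi$ from $\mathbb H$ to a real Hilbert space with*

$$\tfrac12\|\phi(p)-\phi(p')\|^2=\psi(d(p,p')). \tag{11}$$

*Its differential is isometric, and $\|\partial_\tau^i\partial_b^j\phi\|=c_{ij}e^{ib}$ for $i+j\ge1$, with constants $c_{ij}$.*

*Proof.* In the Klein model points are vectors $a$ of the open unit disc, and

$$\cosh d=\frac{1-\langle a,a'\rangle}{\sqrt{(1-\|a\|^2)(1-\|a'\|^2)}}.$$

Take $\phi(a)=(a^{\otimes k}/\sqrt k)_{k\ge1}$. Then $\langle\phi(a),\phi(a')\rangle=-\log(1-\langle a,a'\rangle)$, which gives (11). The differential is isometric because $2\psi(t)=t^2+O(t^4)$. The norms of all derivatives are determined by (11), and (11) is invariant under the isometries $(\tau,b)\mapsto(\tau_0+e^{-b_0}\tau,\,b_0+b)$. This gives the last claim. ∎

### 2.3 A Moving Surface

Let $r$ be large. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$. For $u=(u^1,u^2)\in\mathbb R^2$ put

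$$\zeta(u)=\frac{1+e^{\mathrm i\pi\chi(u^1/r)}}2,\qquad\delta(u)=\chi(u^2/r),\qquad R(u)=r\big(2\chi(2\|u\|/r-5)-1\big).$$

Thus $R=-r$ for $\|u\|\le2r$ and $R=r$ for $\|u\|\ge3r$. The first two derivatives of $R$ are bounded by $C$. In the complexified Hilbert space, regarded as a real one, define

$$\Gamma_u(\tau,b)=\zeta(u)\,\phi(\tau,b)+(1-\zeta(u))\,\phi(\tau+\delta(u),b).$$

This interpolation is the "leapfrog" motion used in [Bezdek & Connelly, 2002]. We have $|\zeta|^2+|1-\zeta|^2=1$ and $\operatorname{Re}\,[\zeta(1-\bar\zeta)]=0$, and shifts of $\tau$ are isometries of $\mathbb H$. Hence every $\Gamma_u$ satisfies (11). By (10) and (11),

$$\|\Gamma_u(\tau,b)-\phi(\tau,b)\|\le\|\phi(\tau+\delta(u),b)-\phi(\tau,b)\|\le3\sqrt r\qquad(b\le2r). \tag{12}$$

The plane is covered by two open sets,

$$U_1=\{u^1<-r\}\cup\{|u^2|>r\}\cup\{\|u\|<2r\},\qquad U_2=\{u^1>r\}\cup\{|u^2|>r\}.$$

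We *transport* a point $p=(\tau,b)$ as $u$ varies by one of two rules. In $U_1$ we keep $\tau$ and $b$ constant. In $U_2$ we keep $\tau+\delta(u)$ and $b$ constant.

**Lemma 2.** *Under either rule, the first and second derivatives of $u\mapsto\Gamma_u(p(u))$ are bounded by $Cr^{-1/2}$ wherever $|b-R(u)|\le r/2$.*

*Proof.* For $u^1<-r$ we have $\zeta=1$, and for $u^1>r$ we have $\zeta=0$. In these regions the map is constant under the first and the second rule respectively.

For $|u^2|>r$ the function $\delta$ is locally constant. The derivatives of $\zeta$ are $O(1/r)$, and they multiply the difference bounded in (12).

For $\|u\|<2r$ there are additional terms, each containing a derivative of $\delta$ and a $\tau$-derivative of $\phi$. Here $b<0$, so these terms are $O(1/r)$ by Lemma 1. ∎

We now pass to finite dimension. Put $\rho=C_0r$, where the absolute constant $C_0\ge1$ is fixed in Section 2.5. From here on $r$ is large compared with $C_0$. Let $T=e^{3\rho^2}$ and $p_\circ=(0,-r)$. Call a pair $(u,p)$ *admissible* if

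$$\|u\|\le2\rho,\qquad|\tau|\le T,\qquad|b-R(u)|\le r/2.$$

Let $S$ consist of the following vectors, taken at all admissible pairs:

- the differences $\Gamma_u(p)-\Gamma_0(p_\circ)$;
- the derivatives of $\Gamma_u$ along unit tangent vectors of $\mathbb H$;
- the partial derivatives considered in Lemma 2.

**Lemma 3.** *There is a bounded linear map $A$ into $\mathbb R^{n_0}$, with $n_0=O(r^8)$, such that*

$$|\langle Aa,Aa'\rangle-\langle a,a'\rangle|\le1/r,\qquad\forall a,a'\in S. \tag{13}$$

*Proof.* The implied constants in this lemma may depend on $C_0$. By (10)–(12) and Lemma 2, the vectors of $S$ have norm $O(r)$. The set $S$ is covered by $O(1)$ images of boxes of dimension $O(1)$ and side $e^{O(r^2)}$, under maps with Lipschitz constant $e^{O(r)}$. So for $t\le1$ it has a $t$-net of cardinality $e^{O(r^2)}t^{-O(1)}$.

First project orthogonally onto the span $E$ of a net with $t=1/(2\sqrt r)$. This changes inner products by at most $1/(4r)$, and $\dim E\le e^{O(r^2)}$.

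We use the lemma of [Johnson & Lindenstrauss, 1984] in its inner-product form. Given $k$ vectors of $E$ and $0<\eta<1$, there is a linear map into dimension $O(\eta^{-2}\log k)$, of norm at most $\sqrt{\dim E}$, which changes each inner product $\langle a,a'\rangle$ of these vectors by at most $\eta\|a\|\|a'\|$.

Apply it with $\eta$ a small multiple of $r^{-3}$ to a net of the projected set with mesh $r^{-3}/\dim E$. Here $\log k=O(r^2)$, so $n_0=O(r^8)$. The error on the net is at most $1/(4r)$, and passing from the net to the whole set adds $O(r^{-2})$. ∎

Put $G_u(p)=A(\Gamma_u(p)-\Gamma_0(p_\circ))$.

### 2.4 A Penalty Function

For $z=(u,w)\in\mathbb R^2\times\mathbb R^{n_0}$ with $\|z\|\le2\rho$, define

$$F(z,p)=\tfrac12\|w-G_u(p)\|^2+\tfrac14\psi(b-R(u)),$$

$$f(z)=\min\Big\{\frac r{100},\ \min_{|\tau|\le T,\ |b|\le2r}F(z,p)\Big\}.$$

The function $f$ is continuous and non-negative, and $f(0)=F(0,p_\circ)=0$. Call a point $p$ of the box *active* at $z$ if $F(z,p)=f(z)$. Since $\psi(t)\ge|t|-1$, an active point satisfies

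$$\|w-G_u(p)\|\le\sqrt r/7,\qquad|b-R(u)|\le r/10. \tag{14}$$

In particular $(u,p)$ is admissible. By (12)–(14) we have $\|\phi(p)-\phi(p_\circ)\|\le3\rho$, and then (10) and (11) give $|\tau|<T$. So active points are interior to the box.

Derivatives of $F$ in $u$ will always be taken with $p$ transported by a rule valid near $u$. By Lemma 2 and (13), the first two derivatives of $G_u$ are then at most $Cr^{-1/2}$ at active points. Together with (14), this shows that the Hessian of $F$ in $z$ at an active point has norm less than some constant $C_1\ge1$. This constant does not depend on $C_0$.

The next lemma is the key step. It says that the force exerted by $u$ is small whenever the forces exerted on $w$ by the active points nearly cancel.

**Lemma 4.** *Let $p_1,\dots,p_k$ be active at $z$, and let $\nu_i\ge0$, $\sum\nu_i=1$. Put $\xi=\sum\nu_i\nabla_wF(z,p_i)$. Then*

$$\|\nabla_uF(z,p_i)\|\le K(\|\xi\|+r^{-1/2})\qquad\text{for all } i,$$

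*where $K$ is an absolute constant that does not depend on $C_0$.*

*Proof.* We have $\xi=w-\sum\nu_jG_u(p_j)$. Define on $\mathbb H$ the functions

$$V(p)=\sum_j\nu_j\psi(d(p,p_j)),\qquad W(p)=\psi(b-R(u)).$$

Each $p_i$ is a stationary point of $F(z,\cdot)$. In the stationarity condition substitute

$$G_u(p_i)-w=\sum_j\nu_j\big(G_u(p_i)-G_u(p_j)\big)-\xi.$$

Then use (13) and the derivative of identity (11) for $\Gamma_u$. In the hyperbolic norm this gives

$$|\nabla V(p_i)+\tfrac14\nabla W(p_i)|\le\varepsilon,\qquad\text{where }\varepsilon=2\|\xi\|+2/r. \tag{15}$$

Let $D$ be the diameter of $\{p_i\}$. We claim that

$$\min\{1,D\}\le8\varepsilon. \tag{16}$$

Assume $D>0$, and take a unit-speed geodesic $p(t)$ passing through a diametral pair at $t=0$ and $t=D$. Let $p(t_j)$ be the foot of the perpendicular from $p_j$. The hyperbolic Pythagoras theorem gives

$$\psi(d(p(t),p_j))=\psi(t-t_j)+\psi(d(p(t_j),p_j)).$$

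Both ends are within distance $D$ of $p_j$, so $0\le t_j\le D$. Hence, along the geodesic,

$$\dot V(D)-\dot V(0)=\sum_j\nu_j\big(\tanh(D-t_j)+\tanh t_j\big)\ge\tanh D\ge\tfrac34\min\{1,D\}.$$

Unit-speed geodesics satisfy $|\dot b|\le1$ and $\ddot b=1-\dot b^2$. Therefore $|\dot W|\le1$ and $|\ddot W|=|\psi''\dot b^2+\psi'\ddot b|\le1$. Now (15) gives

$$\dot V(D)-\dot V(0)\le2\varepsilon+\tfrac14\min\{2,D\}\le2\varepsilon+\tfrac12\min\{1,D\}.$$

This proves (16).

Since $|\nabla V(p_i)|\le\tanh D\le8\varepsilon$, inequality (15) yields $\frac14|\psi'(b_i-R(u))|\le9\varepsilon$. Thus

$$\|\nabla_uF(z,p_i)\|\le Cr^{-1/2}\|w-G_u(p_i)\|+C\varepsilon.$$

If $\varepsilon\ge1/8$, the first term is at most $C\varepsilon$ by (14). If $\varepsilon<1/8$, then $D<1$, and (11) and (13) give $\|w-G_u(p_i)\|\le3$. In this case the first term is at most $Cr^{-1/2}$. ∎

We smooth $f$ by a Moreau envelope, as in [Lasry & Lions, 1986]:

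$$\tilde f(z)=\max_{\|z'\|\le2\rho}\{f(z')-C_1\|z-z'\|^2\}.$$

**Lemma 5.** *On the ball $\|z\|\le\rho$ we have $\tilde f\ge f$ and $\tilde f(0)=0$. The gradient of $\tilde f$ is $6C_1$-Lipschitz there, and*

$$\|\nabla_u\tilde f\|\le K(\|\nabla_w\tilde f\|+r^{-1/2}). \tag{17}$$

*Proof.* At every interior point of its domain, $f$ is locally touched from above by a smooth function with Hessian less than $C_1I$. This function is either the constant $r/100$ or $F$ with a transported active point. It follows that $f-\frac{C_1}2\|\cdot\|^2$ is concave. Otherwise, on some segment its difference from the chord would have an interior minimum, where no function with negative second derivative can touch it from above.

At an interior point, the superdifferential of a concave function is the convex hull of limits of its gradients [Rockafellar, 1970, Theorem 25.6]. Where $f$ is differentiable, its gradient equals that of the touching function. Limits of active points are active. So every supergradient of $f$ is a convex combination of 0 and of gradients $\nabla_zF(z,p_i)$ at active points. By Lemma 4 it satisfies the inequality in (17).

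The function maximized in the definition of $\tilde f$ is strongly concave with modulus $C_1$. Its maximizer $z'(z)$ is therefore unique and 2-Lipschitz. Thus $\nabla\tilde f(z)=2C_1(z'-z)$ is $6C_1$-Lipschitz. Since $0\le f\le r/100$, we have $\|z'-z\|\le\sqrt r$, so $z'$ is an interior point. By the optimality condition, $\nabla\tilde f(z)$ is a supergradient of $f$ at $z'$. This proves (17).

Taking $z'=z$ gives $\tilde f\ge f$. At the origin $f$ has a minimum, so the touching function has zero gradient there. Concavity then gives $f(z')\le\frac{C_1}2\|z'\|^2$, and hence $\tilde f(0)=0$. ∎

### 2.5 Proof of Theorem 2

Fix the absolute constants

$$\mu=\frac1{2K+2},\qquad C_0=\frac{16}\mu,\qquad M=400\,C_0,\qquad L=6C_1M,$$

and let $r\ge M^2$ be large. Then $\mu\rho/4=4r$, and $\kappa$ is a fixed multiple of $r$. By scaling, it suffices to treat these values of $L,\mu,\rho$. For $x=(u,w,s)\in B_\rho\subset\mathbb R^{n_0+3}$ put

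$$g(x)=\big(u,\ M\tilde f(u,w)-s\big).$$

Lemma 5 gives (2) and $g(0)=0$. For $h=(h_u,h_3)$,

$$g'(x)^Th=(h_u+h_3M\nabla_u\tilde f,\ \ h_3M\nabla_w\tilde f,\ \ -h_3)=(a_1,a_2,a_3).$$

By (17), $\|h_u\|\le\|a_1\|+K\|a_2\|+K|a_3|$. So $\|h\|\le(2K+2)\|g'(x)^Th\|$, which is (3).

Let $N$ be the largest even integer below $e^{r/2}$, and let

$$y_i=4r\big(\sin(2\pi i/N),\ -\cos(2\pi i/N),\ 0\big).$$

Suppose that points $x_i=(u_i,w_i,s_i)$ of $B_\rho$, with $x_N=x_0$, satisfy (6), and that

$$\|x_{i+1}-x_i\|\le\sqrt r/10\qquad\text{for all } i. \tag{18}$$

The tolerance in (6) equals $r/2$. So $M\tilde f(u_i,w_i)\le\rho+r/2$, which gives $f(u_i,w_i)\le r/200$. Hence there are active points $p_i=(\tau_i,b_i)$, and we choose $p_N=p_0$. Also $\|u_i\|\ge3.5r$, so $R(u_i)=r$ and $|b_i-r|\le r/10$.

All segments $[u_i,u_{i+1}]$ lie in the region $\|u\|>3r$. For $i<N/2$ they satisfy $u^1>-r$, so they lie in $U_2$. For $i\ge N/2$ they satisfy $u^1<r$, so they lie in $U_1$.

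Transport $p_{i+1}$ from $u_{i+1}$ to $u_i$ by the corresponding rule, and call the result $p_i'$. By Lemma 2, (13), (14) and (18),

$$\|\Gamma_{u_i}(p_i')-\Gamma_{u_i}(p_i)\|\le\Big(\frac27+\frac1{10}\Big)\sqrt r+C\le\frac{\sqrt r}2 .$$

Let $\theta_i$ be the $\tau$-coordinate of $p_i'$ minus $\tau_i$. Formulas (10) and (11) give $\frac12e^{1.8r}\theta_i^2\le e^{r/8}$, so $|\theta_i|\le e^{-r/2}$. On the other hand,

$$\theta_i=\begin{cases}\tau_{i+1}-\tau_i+\delta(u_{i+1})-\delta(u_i),&i<N/2,\\ \tau_{i+1}-\tau_i,&i\ge N/2.\end{cases}$$

Thus $\sum_i\theta_i=\delta(u_{N/2})-\delta(u_0)=1$, which contradicts $N<e^{r/2}$. So (18) fails, and this is (7). ∎

## 3 Randomized Newton Method

The exponential factor in Corollary 1 disappears at $q=1$. This leaves room for a method that jumps, provided the jumps are placed at random. We let Newton method approach $y$ through a sequence of rounded right-hand sides. Two close inputs then usually share most of their trajectory.

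Random partitions at all scales are a standard tool in metric geometry [Bartal, 1996], [Lee & Naor, 2005]. Lipschitz continuity in the mean has been studied for graph algorithms in [Kumabe & Yoshida, 2023]. We combine these ideas with estimates (5) and (9).

### 3.1 Algorithm (Newton Method with Random Rounding)

Draw $\omega$ uniformly from $[0,1]^m$, once for all right-hand sides. Put

$$J=\max\{0,\lceil\log_2(\kappa/4)\rceil\},\qquad\varepsilon_j=2^{-j}\mu\rho/8,\qquad\ell_j=2\varepsilon_j/\sqrt m.$$

Given $y\in Y$, start with $x=0$ and $j=1$.

1. If $j>J$, go to Step 4.
2. Round $y$ to the nearest point $y^{(j)}$ of the grid $\ell_j(\mathbb Z^m+\omega)$, breaking ties by a fixed rule.
3. Starting from $x$, make steps (4) with right-hand side $y^{(j)}$ until $\|g(x)-y^{(j)}\|\le\mu^2/L$. Increase $j$ by one and return to Step 1.
4. Continue (4) with right-hand side $y$, and let $X(y)$ be the limit.

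**Theorem 3.** *Let (2) and (3) hold. For every $\omega$ and every $y\in Y$ the algorithm stays in $B_\rho$. After at most $\kappa$ damped steps it makes only pure Newton steps, and it converges quadratically to a solution of (1). Moreover,*

$$\Lambda_1(X)\le364+20\,m\log_2(1+\kappa).$$

*Proof.* Scale to $L=\mu=1$, so that $\rho=\kappa$. Since $\|y^{(j)}-y\|\le\varepsilon_j$, the polygon $0,y^{(1)},\dots,y^{(J)},y$ has length at most

$$\|y\|+2\sum_j\varepsilon_j\le\rho/2.$$

A change of right-hand side increases the residual by at most the length of that change. So, by (5), the path traveled plus twice the current residual never exceeds $\rho$. Proposition 1 therefore applies throughout. Each damped step lowers the residual by at least $1/2$, so there are at most $\kappa$ of them.

Take $y,y'\in Y$. If all their roundings agree, the two runs enter Step 4 at the same point. Their residuals are then at most $3/2$, because $\frac14<\varepsilon_J\le\frac12$ if $J\ge1$, and $\kappa/4\le1$ if $J=0$. Estimate (9) with $k_0=1$ gives

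$$\|X(y)-X(y')\|\le364\|y-y'\|.$$

Otherwise let $j$ be the first level at which the roundings differ. Both runs enter this level at the same point $\bar x$. We have $\|g(\bar x)-y\|\le6\varepsilon_j$: for $j=1$ the left side is at most $4\varepsilon_1$, and for $j>1$ it is at most $1+2\varepsilon_j$. By (5),

$$\|X(y)-\bar x\|\le2\Big(6\varepsilon_j+2\sum_{i\ge j}\varepsilon_i\Big)\le20\varepsilon_j.$$

The same holds for $y'$, so $\|X(y)-X(y')\|\le40\varepsilon_j$. The roundings at level $j$ differ with probability at most

$$\|y-y'\|_1/\ell_j\le m\|y-y'\|/(2\varepsilon_j).$$

Summing over $j$ gives $\Lambda_1\le364+20mJ$, and $J\le\log_2(1+\kappa)$. ∎

### 3.2 Lower Bound in the Mean

Some dependence on $\kappa$ remains for every randomized method.

**Theorem 4.** *For all $L,\mu,\rho$ with $\kappa$ sufficiently large, there are $n$ and a map $g:B_\rho\to\mathbb R^3$ satisfying (2), (3) and $g(0)=0$, such that every random solution map has $\Lambda_1\ge c\sqrt{\log\kappa}$.*

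*Proof.* We place an obstruction in every dyadic square and sum over scales. The summation resembles the bound for spanning trees of a grid in [Alon et al, 1995].

Take a large integer $J$, and put $\varepsilon=J^{-1/2}$ and $N=2^{J+6}$. Define the $2\pi$-periodic curve

$$\eta(a)=(4N)^{-1/2}(e^{\mathrm ika})_{k=1}^{4N}.$$

Summing a geometric series gives $|\langle\eta(a),\eta(a')\rangle|\le\pi/(4N|a-a'|)$ for $0<|a-a'|\le\pi$. Hence

$$\|\eta(a)-\eta(a')\|\ge1\qquad\text{if }\ \frac\pi{2N}\le|a-a'|\le\pi. \tag{19}$$

Fix a smooth function $\varphi$ supported in $(\frac1{16},\frac12)$ and equal to 1 on $[\frac18,\frac38]$. Let $Q$ range over the dyadic subsquares of $[0,1]^2$ with sides $\ell=2^{-1},\dots,2^{-J}$, and let $c_Q$ be the center of $Q$. For each $Q$ introduce variables $t_Q\in\mathbb R$ and $w_Q\in\mathbb C^{4N}$. Put

$$\Phi_Q(u,t)=\varepsilon\ell\,\varphi\Big(\frac{\|u-c_Q\|}\ell\Big)\,\eta\Big(\frac{t_Q}{\varepsilon\ell}-\arg(u-c_Q)\Big),$$

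$$g(u,t,w,s)=\big(u,\ M\|w-\Phi(u,t)\|^2-s\big).$$

Then $g(0)=0$. At any $u$, at most one square of each size has $\ell/16\le\|u-c_Q\|<\ell/2$. Given a velocity $\dot u$, choose $\dot t_Q$ for these squares so that the argument of $\eta$ is stationary, and put $\dot t_Q=0$ for the others. Let $\dot w$ be the resulting velocity of $\Phi$.

At most $J$ blocks $(\dot t_Q,\dot w_Q)$ are non-zero, each of norm at most $C\varepsilon\|\dot u\|$. So the total velocity is at most $C\|\dot u\|$. The third component of $g$ is stationary under this motion, and it can be controlled separately by $s$. Thus $g'$ has a right inverse of bounded norm, and (3) holds with an absolute constant $\mu$, for every $M$.

Take $\rho=8/\mu$ and $M=\rho N^2/\varepsilon^2$. The number of variables and all second derivatives of $g$ on $B_\rho$ are at most $2^{CJ}$. So (2) holds with $L=\kappa\mu/\rho$ if $J=\lfloor c\log\kappa\rfloor$ and $c$ is small. Other values of $L,\mu,\rho$ follow by scaling.

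The set $Y$ contains $[0,1]^2\times\{0\}$. For such right-hand sides every solution in $B_\rho$ has $\|w-\Phi\|\le\varepsilon/N$. Fix any solution map. For an edge $e$ of the grid of mesh $1/N$ in the square, let $\Delta_e$ be the distance between the solutions at its ends.

Consider the boundary of a grid square centered at $c_Q$, with half-side between $\ell/8$ and $\ell/4$. It has at most $2N$ edges, and $\varphi=1$ on it. We claim that one of its edges has $\Delta_e\ge\varepsilon\ell/2$.

Suppose not, and follow a continuous branch of $\arg$. Along each edge the argument of $\eta$ changes by less than 1. Also $\eta$ itself changes by less than $\frac12+\frac2{N\ell}<1$. By (19) each change of the argument is smaller than $\pi/(2N)$ in absolute value, so the total change is smaller than $\pi$. But $t_Q$ returns to its initial value, so the total change is $\pm2\pi$. This proves the claim.

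There are $\ell^{-2}$ squares of side $\ell$, each containing at least $N\ell/8$ disjoint loops of this kind. So at least $N/(8\ell)$ edges have $\Delta_e\ge\varepsilon\ell/2$. Since the thresholds are dyadic,

$$\sum_e\Delta_e\ge\sum_\ell\frac{\varepsilon\ell}4\cdot\frac N{8\ell}=\frac{N\sqrt J}{32}.$$

The grid has total length at most $4N$. Taking expectations gives $\Lambda_1\ge\mu\sqrt J/128$. ∎

## 4 Conclusions

Under the assumptions that make damped Newton method converge, square systems and single equations always admit a solution map of sensitivity at most 1. For three or more under-determined equations in Euclidean norms, with the number of unknowns allowed to grow, the best sensitivity on $Y$ is $e^{\Theta(L\rho/\mu)}$ in the worst case. Damped Newton method attains this order. Random rounding of the right-hand side lowers the mean sensitivity to $O(m\log(2+\kappa))$, while every moment of order $q>1$ remains exponential in the worst case for all methods.

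Three questions remain open. We have not settled the case $m=2$. Our lower bounds concern solutions in the operational ball, and do not cover selections of arbitrarily distant solutions of a globally regular equation. Finally, there is a gap between $\sqrt{\log\kappa}$ and $\log\kappa$ for the mean sensitivity.

## References

[Alon et al, 1995] Alon, N., Karp, R. M., Peleg, D. & West, D. (1995). A graph-theoretic game and its application to the k-server problem. *SIAM Journal on Computing, 24*, 78–100.

[Arutyunov & Zhukovskiy, 2022] Arutyunov, A. V. & Zhukovskiy, S. E. (2022). Global and semilocal theorems on implicit and inverse functions in Banach spaces. *Sbornik: Mathematics, 213*, 1–41.

[Bartal, 1996] Bartal, Y. (1996). Probabilistic approximation of metric spaces and its algorithmic applications. *Proceedings of FOCS 1996*, 184–193.

[Ben-Israel, 1966] Ben-Israel, A. (1966). A Newton-Raphson method for the solution of systems of equations. *Journal of Mathematical Analysis and Applications, 15*, 243–252.

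[Bezdek & Connelly, 2002] Bezdek, K. & Connelly, R. (2002). Pushing disks apart: the Kneser-Poulsen conjecture in the plane. *Journal für die reine und angewandte Mathematik, 553*, 221–236.

[Dewaele & Vannieuwenhoven, 2023] Dewaele, N. & Vannieuwenhoven, N. (2023). Which constraints of a numerical problem cause ill-conditioning? arXiv:2305.11547.

[Dontchev, 2004] Dontchev, A. L. (2004). A local selection theorem for metrically regular mappings. *Journal of Convex Analysis, 11*, 81–94.

[Faraut & Harzallah, 1974] Faraut, J. & Harzallah, K. (1974). Distances hilbertiennes invariantes sur un espace homogène. *Annales de l'Institut Fourier, 24(3)*, 171–217.

[Graves, 1950] Graves, L. M. (1950). Some mapping theorems. *Duke Mathematical Journal, 17*, 111–114.

[John, 1968] John, F. (1968). On quasi-isometric mappings, I. *Communications on Pure and Applied Mathematics, 21*, 77–110.

[Johnson & Lindenstrauss, 1984] Johnson, W. B. & Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics, 26*, 189–206.

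[Klein & Huang, 1983] Klein, C. A. & Huang, C.-H. (1983). Review of pseudoinverse control for use with kinematically redundant manipulators. *IEEE Transactions on Systems, Man, and Cybernetics, 13*, 245–250.

[Kumabe & Yoshida, 2023] Kumabe, S. & Yoshida, Y. (2023). Lipschitz continuous algorithms for graph problems. *Proceedings of FOCS 2023*.

[Lasry & Lions, 1986] Lasry, J.-M. & Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics, 55*, 257–266.

[Lee & Naor, 2005] Lee, J. R. & Naor, A. (2005). Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae, 160*, 59–95.

[Polyak & Tremba, 2017] Polyak, B. T. & Tremba, A. A. (2017). Newton method with adaptive step-size for under-determined systems of equations. *Proceedings of the OPTIMA-2017 Conference*, CEUR Workshop Proceedings.

[Polyak & Tremba, 2020] Polyak, B. T. & Tremba, A. A. (2020). New versions of Newton method: step-size choice, convergence domain and under-determined equations. *Optimization Methods and Software, 35*, 1272–1303.

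[Rockafellar, 1970] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton: Princeton University Press.

[Shamir & Yomdin, 1988] Shamir, T. & Yomdin, Y. (1988). Repeatability of redundant manipulators: mathematical solution of the problem. *IEEE Transactions on Automatic Control, 33*, 1004–1009.

[Yudin & Gasnikov, 2026] Yudin, N. & Gasnikov, A. (2026). Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355.
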